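# IDENTIFIABILITY AND OPTIMAL CONVERGENCE RATES FOR MIXTURES OF NORMAL DENSITIES WITH INDEPENDENT LOCATION AND SCALE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Normal mixtures are studied in which location and scale are independent, with unknown distributions $F$ and $G$. The pair $(F,G)$ is shown to be identifiable when $F$ ranges over all discrete distributions and $G$ is unrestricted. Suppose further that $F$ has at most $k$ atoms in a given compact interval and that $G$ is arbitrary on a given bounded interval. The minimax Wasserstein rate for $F$ is then $n^{-1/2}$ for $k=1$, $(\ln n)^{-1/2}$ for $k=2$, and $(\ln\ln n)^{-1/2}$ for every fixed $k\ge3$. Nevertheless, one estimator attaining this rate converges at the rate $n^{-1/2}$ at every $F$ with exactly $k$ atoms. A Dirichlet process prior for $G$, combined with a prior on the number of atoms that depends on $n$, attains these rates without knowledge of $k$. It loses at most a factor $(\ln n)^2$ in the parametric cases, and requires the true $G$ to have polynomially small mass near zero.

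## 1. Introduction

Let $\theta\sim F$, $\sigma\sim G$ and $Z\sim N(0,1)$ be independent, and let $P_{F,G}$ be the law of $\theta+\sigma Z$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. If $G(\{0\})=0$, then $P_{F,G}$ has density
$$f_{F,G}(x)=\int_0^\infty\int_{-\infty}^{\infty}\phi_\sigma(x-\theta)\,dF(\theta)\,dG(\sigma),\qquad x\in\mathbb R.$$
The data $X^n=(X_1,\dots,X_n)$ are an i.i.d. sample from $P_{F,G}$, and the scales are not observed. The model is thus a location mixture whose kernel is an unknown scale mixture of normals. The Student, Laplace, logistic and symmetric stable densities are all of this form.

Scricciolo (2001), following Ghosal and van der Vaart (2001), gave $F$ and $G$ independent Dirichlet process priors, letting the scale range over $(0,\sigma_2]$. Her bound on the Hellinger rate for the density is better, by a logarithmic factor, than her bound for jointly mixed location and scale. This raises the question of what is gained by independence. It is shown here that independence makes a discrete distribution of locations recoverable, which fails under joint mixing, and the optimal rates of recovery are determined.

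Much is known when the kernel is specified up to finitely many parameters. For at most $k$ normal components, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ if the variance is known (Heinrich and Kahn, 2018), and $n^{-1/(4k)}$ if it is common and unknown (Wu and Yang, 2020). Posterior rates for mixing distributions are given by Nguyen (2013), Ohn and Lin (2023) and, for an unknown common scale, Bariletto *et al.* (2026). Holzmann *et al.* (2006) treat identifiability for specified families of elliptical kernels. For infinite location-scale mixtures, see Le *et al.* (2026) and Nguyen and Nguyen (2026).

Less is known for a nonparametric kernel. Bordes *et al.* (2006) and Hunter *et al.* (2007) assume only that it is symmetric. They obtain identifiability for at most three components, outside exceptional configurations. Parametric rates in such cases are due to Hunter *et al.* (2007) and Butucea and Vandekerkhove (2014). Balabdaoui and Butucea (2014) obtain identifiability for a different class of kernels, the Pólya frequency functions. The present model with finitely supported $F$ was proposed, with an algorithm, by Xiang *et al.* (2016); see also the survey by Xiang *et al.* (2019). The case of one location is studied by Han *et al.* (2026). To our knowledge, neither its identifiability for general $k$ nor its optimal rates have been established.

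Some notation is needed. Fix $a>0$ and $0\le\sigma_1<\sigma_2<\infty$, and put $D=\sigma_2^2-\sigma_1^2$.

- $\mathcal G$ is the set of all distributions on $[\sigma_1,\sigma_2]$.
- $\mathcal F_k$ is the set of distributions on $[-a,a]$ with at most $k$ atoms.
- $\mathcal F_{k,\delta}$ consists of those with exactly $k$ atoms, whose weights and mutual distances are at least $\delta>0$.

Identifying a distribution with its distribution function, the Wasserstein distance is $W_1(F,\tilde F)=\int|F-\tilde F|\,dx$. The main result is that
$$\inf_{\hat F}\ \sup_{F\in\mathcal F_k,\,G\in\mathcal G}E\,W_1(\hat F,F)\ \asymp\ r_n(k):=\begin{cases}n^{-1/2},&k=1,\\ (\ln n)^{-1/2},&k=2,\\ (\ln\ln n)^{-1/2},&k\ge3.\end{cases}\tag{1.1}$$
Constants implied by $\asymp$ and $\lesssim$ may depend on $k,a,\sigma_1,\sigma_2$.

The upper bound rests on an inequality which limits the oscillation of the ratio of two characteristic functions of normal scale mixtures. A non-constant ratio of characteristic functions of discrete laws violates this limit, but only through the divergence of $\int dt/t$. Since the data are informative up to frequencies of order $\sqrt{\ln n}$, an iterated logarithm results. The lower bound shows that this mechanism is sharp.

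Section 2 deals with identifiability, Section 3 with optimal rates and Section 4 with posterior distributions. Three lemmas are deferred to the Appendix.

## 2. Identifiability of mixtures with independent location and scale

The characteristic function of $P_{F,G}$ is $A(t)L(t)$, where
$$A(t)=\int e^{it\theta}\,dF(\theta),\qquad L(t)=\int e^{-\sigma^2t^2/2}\,dG(\sigma).$$
For $t>0$, define
$$\mu(t)=\frac1{L(t)}\int\sigma^2e^{-\sigma^2t^2/2}\,dG(\sigma).$$
This function is finite and non-negative, and $(\ln L)'(t)=-t\mu(t)$. It is non-increasing, because $-\mu'(t)/t$ is the variance of $\sigma^2$ under the tilted distribution. A tilde marks the same objects for a second pair $(\tilde F,\tilde G)$.

**Theorem 2.1.** *Let $F,\tilde F$ be discrete distributions on $\mathbb R$, with finitely or countably many atoms. Let $G,\tilde G$ be arbitrary distributions on $[0,\infty)$. If $P_{F,G}=P_{\tilde F,\tilde G}$, then $F=\tilde F$ and $G=\tilde G$.*

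*Proof.* There are three steps. The first two hold for any two pairs and will be used again.

The first step bounds the oscillation of $L/\tilde L$. Put $u=\ln(L/\tilde L)$ and $\psi=\arctan e^u$. Then $\psi'=u'/(2\cosh u)$ and $u'=t(\tilde\mu-\mu)$, so that
$$\frac{\psi'(t)^2}{t}=\frac14\,\bigl(\tilde\mu(t)-\mu(t)\bigr)\,(\tanh u)'(t),\qquad t>0.$$
If $m$ is non-negative and non-increasing on $[s,T]$, the second mean value theorem gives $|\int_s^Tm\,(\tanh u)'|\le2m(s)$. Hence
$$\int_s^\infty\frac{\psi'(t)^2}{t}\,dt\le\frac{\mu(s)+\tilde\mu(s)}2<\infty,\qquad s>0.\tag{2.1}$$
If $G,\tilde G\in\mathcal G$, the argument applies to $\mu-\sigma_1^2$ and $\tilde\mu-\sigma_1^2$, which take values in $[0,D]$. In that case
$$\int_0^\infty\frac{\psi'(t)^2}{t}\,dt\le D.\tag{2.2}$$

The second step relates $\psi$ to the locations. For $h>0$, let
$$w_h(t)=A(t+h)\tilde A(t)-A(t)\tilde A(t+h),\qquad \xi=\frac{AL-\tilde A\tilde L}{(L^2+\tilde L^2)^{1/2}}.$$
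The vector $(A,\tilde A)\in\mathbb C^2$ has norm at most $\sqrt2$. It has the orthogonal decomposition
$$(A,\tilde A)=r\,(\cos\psi,\sin\psi)+\xi\,(\sin\psi,-\cos\psi),\qquad|r|\le\sqrt2.$$
Now $w_h(t)$ is the determinant of its values at $t+h$ and $t$. By bilinearity and Hadamard's inequality,
$$|w_h(t)|\le2|\psi(t+h)-\psi(t)|+\sqrt2\,\bigl(|\xi(t)|+|\xi(t+h)|\bigr).\tag{2.3}$$

For the last step, assume that the two mixtures coincide, so that $\xi=0$. By (2.3) and the Cauchy–Schwarz inequality,
$$\frac1T\int_1^T|w_h|^2\,dt\le\frac{4h^2}{T}\int_1^{T+h}\psi'^2\,dt.$$
The right side tends to zero as $T\to\infty$, by (2.1) and dominated convergence. Since $F$ and $\tilde F$ are discrete, $w_h(t)=\sum_jc_je^{i\lambda_jt}$ with distinct real $\lambda_j$ and $\sum|c_j|<\infty$. The left side therefore tends to $\sum|c_j|^2$. Thus $w_h\equiv0$, and in particular $A(h)-\tilde A(h)=w_h(0)=0$.

As $h>0$ is arbitrary, $F=\tilde F$. Then $L=\tilde L$ near zero. The Laplace transforms of $\sigma^2$ under $G$ and $\tilde G$ agree on an interval, so $G=\tilde G$. □

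The discrete distributions form a Borel set, on which every Dirichlet process prior is concentrated. Doob's theorem states that an identifiable parameter ranging over a Borel subset of a Polish space has a consistent posterior at prior-almost every value (Ghosal and van der Vaart, 2017, Section 6.2). This yields the following consequence, which covers the priors in Theorem 3.1 of Scricciolo (2001).

**Corollary 2.2.** *Let $F$ and $G$ have independent Dirichlet process priors with arbitrary base measures. For prior-almost every $(F_0,G_0)$, the posterior distribution of the pair $(F,G)$ is consistent in the weak topology.*

Neither discreteness nor independence can be dropped from Theorem 2.1. Both examples below come from the heat equation, a known source of non-identifiability (see Le *et al.*, 2026).

For discreteness, take the densities $p(\theta)\propto(a^2-\theta^2)_+^5$ for $\theta$ and $q(v)\propto\{(v-\sigma_1^2)(\sigma_2^2-v)\}_+^3$ for $v=\sigma^2$. The derivatives $p^{(4)}$ and $q''$ are positive just inside the endpoints. So $p+cp^{(4)}$ and $q+4cq''$ are densities for small $c>0$. Either substitution multiplies $AL$ by $1+ct^4$. Hence $(p+cp^{(4)},q)$ and $(p,q+4cq'')$ give the same mixture.

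For independence, let $g$ be a smooth density with compact support in $(\sigma_1^2,\sigma_2^2)$ and $\|g^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. For any $c>0$, Tychonoff's series $h=\sum_j(-2c^2)^jg^{(j)}/(2j)!$ converges uniformly, and
$$\int e^{-vt^2/2}h(v)\,dv=\cos(ct)\int e^{-vt^2/2}g(v)\,dv.$$
After normalization, the joint laws $\frac12(\delta_{-c}+\delta_c)\times g+\delta_0\times|h|$ and $\delta_0\times(h+|h|)$ of $(\theta,\sigma^2)$ give the same mixture. One has three locations and the other has one.

## 3. Optimal convergence rates for the distribution of locations

Put $\Gamma=8(a^2+\sigma_2^2)$. For every $F$ on $[-a,a]$ and $G\in\mathcal G$, we have $\int e^{x^2/\Gamma}dP_{F,G}\le e^{1/4}\sqrt2<2$. The map $\Phi(x)=(x^j/\sqrt{\Gamma^jj!})_{j\ge0}$ into $\ell_2$ satisfies $\|\Phi(x)\|^2=e^{x^2/\Gamma}$. Define the moment distance
$$\rho(P,Q)=\Bigl\|\int\Phi\,dP-\int\Phi\,dQ\Bigr\|.$$
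If $\mathbb P_n$ is the empirical measure of a sample from $P_{F,G}$, then
$$E\rho^2(\mathbb P_n,P_{F,G})\le2/n.\tag{3.1}$$
The Cauchy–Schwarz inequality, applied to the power series of the characteristic functions, gives
$$|A(t)L(t)-\tilde A(t)\tilde L(t)|\le\rho(P_{F,G},P_{\tilde F,\tilde G})\,e^{\Gamma|t|^2/2},\qquad t\in\mathbb C.\tag{3.2}$$
It also shows that, on these mixtures, $\rho$ is at most $\sqrt8$ times the Hellinger distance. The next theorem can therefore be used with Hellinger rates as well.

**Theorem 3.1.** *Let $F,\tilde F\in\mathcal F_k$ and $G,\tilde G\in\mathcal G$, with $\rho(P_{F,G},P_{\tilde F,\tilde G})\le\varepsilon$. There is $\varepsilon_0>0$, depending only on $k,a,\sigma_1,\sigma_2$, such that the following hold.*

*(i) If $\varepsilon\le\varepsilon_0$, then $W_1(F,\tilde F)\le32k^2\{D/\ln\ln(1/\varepsilon)\}^{1/2}$.*

*(ii) If $k=2$ and $\varepsilon\le\varepsilon_0$, then $W_1(F,\tilde F)\lesssim\{\ln(1/\varepsilon)\}^{-1/2}$.*

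*(iii) If $\tilde F\in\mathcal F_{k,\delta}$, then $W_1(F,\tilde F)\le C\varepsilon$, where $C$ depends only on $\delta,k,a,\sigma_1,\sigma_2$.*

*Proof.* For (i) and (ii), define $T$ by $T^2=\ln(1/\varepsilon)/(\Gamma+\sigma_2^2)$. Since $L(t)\ge e^{-\sigma_2^2t^2/2}$, (3.2) gives
$$|\xi(t)|\le\bigl|A(t)-\tilde A(t)\tilde L(t)/L(t)\bigr|\le\sqrt\varepsilon,\qquad -T\le t\le T.\tag{3.3}$$

*Part (i).* Let $I(S)=\int_0^S\psi'^2$. By (2.2) and Fubini's theorem, $\int_{\sqrt T}^TI(S)S^{-2}\,dS\le D$. So some $S\in[\sqrt T,T]$ satisfies $I(S)/S\le2D/\ln T$.

Let $0<h\le S/2$. As $\psi$ is even,
$$\int_{-S/2}^{S/2}|\psi(t+h)-\psi(t)|^2\,dt\le2h^2I(S).$$
The function $w_h$ is an exponential sum with at most $k^2$ frequencies. Put $\Delta=A-\tilde A$. Lemma A.1, (2.3) and (3.3) give
$$|\Delta(h)|=|w_h(0)|\le\Bigl(\frac{2k^2}S\int_{-S/2}^{S/2}|w_h|^2\Bigr)^{1/2}\le4\sqrt2\,kh\sqrt{\frac D{\ln T}}+4k\sqrt\varepsilon.$$
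We use this bound for $\varepsilon^{1/4}\le h\le S/2$. For smaller $h$, note that $\Delta(h)/h=\int_0^1\Delta'(sh)\,ds$ is Lipschitz with constant $a^2$. For larger $h$, use $|\Delta|\le2$. Altogether,
$$M:=\sup_{h\ne0}\Bigl|\frac{\Delta(h)}h\Bigr|\le4\sqrt2\,k\sqrt{\frac D{\ln T}}+(4k+a^2)\varepsilon^{1/4}+\frac4{\sqrt T}=(8k+o(1))\sqrt{\frac{D}{\ln\ln(1/\varepsilon)}}.$$

The step function $F-\tilde F$ has a Fourier transform of modulus $|\Delta(t)/t|\le M$. It vanishes outside at most $2k-1$ intervals, on each of which it is constant. For such an interval $J$, let $\Lambda_J$ be the symmetric triangular function of height one with base $J$. Its Fourier transform has $L_1$-norm $2\pi$. By Parseval's identity,
$$\int_J|F-\tilde F|\,dx=2\Bigl|\int(F-\tilde F)\Lambda_J\,dx\Bigr|\le2M.$$
Hence $W_1(F,\tilde F)\le(4k-2)M$, which proves (i).

*Part (ii).* Let $\theta\sim F$ and $\tilde\theta\sim\tilde F$ be independent. We first describe the case in which $\theta-\tilde\theta$ is symmetric about zero, as in Theorem 2 of Hunter *et al.* (2007). The claim is that either $F=\tilde F$, or both are symmetric about the same point.

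The two means are equal, and the claim is clear if one law is degenerate. Otherwise let $p,\tilde p$ be the weights of the left atoms. The extreme atoms of $\theta-\tilde\theta$ have weights $p(1-\tilde p)$ and $(1-p)\tilde p$, so $p=\tilde p$. If $F$ and $\tilde F$ have the same gap, they coincide. If not, the two inner atoms have weights $p^2$ and $(1-p)^2$, so $p=1/2$. This proves the claim.

In general, let $\Psi$ be the sum of the squared moments of $\theta-\tilde\theta$ of orders $1,3,5,7$. It is a polynomial in the six parameters of $(F,\tilde F)$, which range over a compact box. Two laws with at most four atoms and the same first seven moments are equal. So $\Psi=0$ only if $\theta-\tilde\theta$ is symmetric.

The odd cumulants of $F$ are those of $P_{F,G}$. The odd cumulants of $\theta-\tilde\theta$ up to order seven are therefore $O(\varepsilon)$, and $\Psi\lesssim\varepsilon^2$. By the Łojasiewicz inequality, the distance to the zero set of $\Psi$ in the box is at most a constant times a positive power of $\Psi$ (Bochnak *et al.*, 1998, Corollary 2.6.7). Thus, for a fixed $\vartheta>0$, the pair $(F,\tilde F)$ is within $W_1$-distance $O(\varepsilon^\vartheta)$ of a pair $(F^*,\tilde F^*)$ covered by the claim.

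If $F^*=\tilde F^*$, we are done. Otherwise the two laws are symmetric about one point, with half-gaps $c>\tilde c\ge0$, say, and $W_1(F^*,\tilde F^*)=c-\tilde c$. If $c\le\pi/T$, we are again done.

Suppose that $c>\pi/T$. By (3.3), the real part of $A(t)\tilde A(-t)$ is at least $-\sqrt\varepsilon$ on $[0,T]$. Characteristic functions differ by at most $|t|W_1$, so
$$\cos(ct)\cos(\tilde ct)\ge-\sqrt\varepsilon-CT\varepsilon^\vartheta,\qquad0\le t\le T.$$
At $t=\pi/(c+\tilde c)\le T$, the left side equals
$$-\sin^2\frac{\pi(c-\tilde c)}{2(c+\tilde c)}\le-\frac{(c-\tilde c)^2}{4a^2}.$$
Therefore $c-\tilde c=o(1/T)$, and (ii) follows.

*Part (iii).* Suppose the assertion is false. There are then pairs $(F_m,G_m)$ and $(\tilde F_m,\tilde G_m)$, with $\tilde F_m\in\mathcal F_{k,\delta}$ and $F_m\neq\tilde F_m$, whose mixtures are at distance $\rho_m=o(W_1(F_m,\tilde F_m))$. In particular $\rho_m\to0$, and $W_1(F_m,\tilde F_m)\to0$ by (i).

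Along a subsequence, $G_m\to G$ weakly, and both $F_m$ and $\tilde F_m$ tend to some $F=\sum_{j=1}^kp_j\delta_{\theta_j}\in\mathcal F_{k,\delta}$. Their ordered atoms and weights converge as well. Let $d_m$ be the Euclidean distance between the two vectors of weights and atoms. Since $W_1(F_m,\tilde F_m)\lesssim d_m$, we have $\rho_m/d_m\to0$.

Along a further subsequence, the difference of these vectors divided by $d_m$ tends to a unit vector $(\alpha,\beta)$ with $\sum\alpha_j=0$. Locally uniformly on $\mathbb C$,
$$\frac{A_m-\tilde A_m}{d_m}\to U+itV,\qquad U(t)=\sum_j\alpha_je^{it\theta_j},\quad V(t)=\sum_jp_j\beta_je^{it\theta_j}.$$
Let $A,L$ correspond to the limit $(F,G)$, and put $Q=(U+itV)/A$. Consider the identity
$$\tilde A_m\,\frac{\tilde L_m-L_m}{d_m}=L_m\,\frac{A_m-\tilde A_m}{d_m}-\frac{A_mL_m-\tilde A_m\tilde L_m}{d_m}.$$
By (3.2), the last term tends to zero locally uniformly. So the even entire functions $(\tilde L_m-L_m)/d_m$ converge to $LQ$ uniformly on each circle that avoids the zeros of $A$. By the maximum principle they converge inside it too. Hence $LQ$ is entire and even. Consequently $Q$ is even, and every pole of $Q$ is a zero of $L$.

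Next we show that $V/A$ and $U/A$ have no poles. Suppose $V/A$ has a pole of order $q+1$ at $t_0$. On a small circle $\mathcal C$ around $t_0$, the function $A$ does not vanish, and $\oint_{\mathcal C}(t-t_0)^q(V/A)\,dt\ne0$.

For each $\eta>0$, the set of real $\tau$ with $\max_j|e^{i\tau\theta_j}-1|<\eta$ has bounded gaps, by Bohr's theorem on almost periods. If $\eta$ is small, the translates of $U/A$ and $V/A$ by such $\tau$ are uniformly close to $U/A$ and $V/A$ on $\mathcal C$. For all large $\tau$ in this set,
$$\oint_{\mathcal C}(t-t_0)^qQ(t+\tau)\,dt=i\tau\oint_{\mathcal C}(t-t_0)^q\frac VA(t+\tau)\,dt+O(1)\ne0.$$
So $Q$ has a pole, and $L$ a zero, inside each of the circles $\mathcal C+\tau$. This contradicts Lemma A.2. Hence $V/A$ is entire. The term $itV/A$ now contributes nothing to such contour integrals, and the same reasoning shows that $U/A$ is entire.

Outside a horizontal strip, the term of $A$ with an extreme frequency dominates all the others. Both quotients are therefore bounded there. Being entire quotients of functions of order at most one, they have order at most one. By the Phragmén–Lindelöf principle they are bounded in the strip too, and so they are constant.

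Since $U(0)=0$, it follows that $U=0$. Then $Q$ is a multiple of $t$. As $Q$ is even, $V=0$. Thus $(\alpha,\beta)=0$, a contradiction. □

Let $(\hat F_n,\hat G_n)$ minimize $\rho(\mathbb P_n,P_{F,G})$ over $\mathcal F_k\times\mathcal G$, up to an error $n^{-1/2}$. It can be chosen measurably from a countable $\rho$-dense subset.

**Theorem 3.2.** *For every fixed $k$, relation (1.1) holds and $\hat F_n$ attains the rate $r_n(k)$. If $k\ge3$ and $R_n$ denotes the left side of (1.1), then, for a universal constant $c_0>0$,*
$$c_0\le\liminf_{n\to\infty}R_n\sqrt{\frac{\ln\ln n}D}\le\limsup_{n\to\infty}R_n\sqrt{\frac{\ln\ln n}D}\le32k^2.$$
*Moreover, for every $k$ and $\delta>0$, the same estimator satisfies $E\,W_1(\hat F_n,F)=O(n^{-1/2})$ uniformly over $\mathcal F_{k,\delta}\times\mathcal G$.*

*Proof.* Let $\hat\rho=\rho(P_{\hat F_n,\hat G_n},P_{F,G})$. Then $\hat\rho\le2\rho(\mathbb P_n,P_{F,G})+n^{-1/2}$, so $E\hat\rho^2\le18/n$ by (3.1). Theorem 3.1(iii) gives the last assertion, which includes the upper bound for $k=1$. The event $\hat\rho>n^{-1/4}$ has probability at most $18n^{-1/2}$, and $W_1\le2a$. Parts (i) and (ii) with $\varepsilon=n^{-1/4}$ give the other upper bounds.

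For $k=1$, the lower bound is the classical one for a normal mean. In the other cases we construct $P_{F,G}$ and $P_{\delta_0,\tilde G}$ at total variation distance $O(n^{-2})$. Le Cam's two-point bound then gives
$$R_n\ge(\tfrac12-o(1))\,W_1(F,\delta_0).\tag{3.4}$$

*Two locations.* Let $B$ be a standard Brownian motion and $\tau$ its exit time from $(-c,c)$. By symmetry, $B_\tau$ has law $F=\frac12(\delta_{-c}+\delta_c)$ and is independent of $\tau$. Let $G\in\mathcal G$ be the law of $(\sigma_2^2-\tau)^{1/2}$ given $\tau<D/2$.

By the strong Markov property, the law of $B_{\sigma_2^2}$ given $\tau<D/2$ is $P_{F,G}$. Its unconditional law is $P_{\delta_0,\delta_{\sigma_2}}$. Since $Ee^{\tau/(2c^2)}=1/\cos1$, the total variation distance between the two is at most
$$\Pr(\tau\ge D/2)\le e^{-D/(4c^2)}/\cos1.$$
Take $c^2=D/(8\ln n)$ and note that $W_1(F,\delta_0)=c$.

*Three or more locations.* Let $\kappa,g,\tilde g$ be as in Lemma A.3. Define
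$$\Lambda=20\ln n=\cosh\ell,\qquad b=\frac D{4\ell},\qquad v_0=\frac{\sigma_1^2+\sigma_2^2}2,\qquad c=\kappa\sqrt{b/2}.$$
Here $\ell>0$, so that $\ell\sim\ln\ln n$. Take $n$ so large that $\ell\ge2$ and $c\le a$, and let
$$F=\tfrac16\delta_{-c}+\tfrac23\delta_0+\tfrac16\delta_c.$$
Let $G$ be the law of $(v_0+bw)^{1/2}$ when $w$ is drawn from $g$ conditioned on $|w|\le\ell$. Define $\tilde G$ in the same way from $\tilde g$. Both belong to $\mathcal G$, and their variances satisfy $\sigma^2\ge v_0-D/4\ge\sigma_2^2/4\ge D/4$.

With $z=bt^2/2$, we have $A(t)=(2+\cos\kappa\sqrt z)/3$. Identity (A.1) therefore reads
$$A(t)\int e^{-(v_0+bw)t^2/2}g(w)\,dw=\int e^{-(v_0+bw)t^2/2}\tilde g(w)\,dw.\tag{3.5}$$
It remains to control the effect of the conditioning.

If $t^2\le2\Lambda/D$, then $z\le\Lambda/(4\ell)$. As $(\cosh w)/w$ increases on $[2,\infty)$, it follows that $z|w|\le\frac14\cosh w$ for $|w|\ge\ell$. By Lemma A.3,
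$$\int_{|w|>\ell}e^{-zw}(g+\tilde g)\,dw\lesssim\int_\ell^\infty e^{-(\cosh w)/4}\,dw\lesssim e^{-\Lambda/4}.$$
The case $z=0$ shows that both conditioning events have probability $1-O(e^{-\Lambda/4})$. By (3.5), $|AL-\tilde L|\lesssim e^{-\Lambda/4}$ for $t^2\le2\Lambda/D$.

For all real $t$ we also have $|AL-\tilde L|\le2e^{-Dt^2/8}$. This extends the preceding bound to $t^2>2\Lambda/D$. Multiplying the two bounds and using Plancherel's theorem,
$$\|f_{F,G}-f_{\delta_0,\tilde G}\|_2^2\lesssim e^{-\Lambda/4}.$$
Apply the Cauchy–Schwarz inequality on $|x|\le e^{\Lambda/20}$ and Chebyshev's inequality outside. This gives
$$\|f_{F,G}-f_{\delta_0,\tilde G}\|_1\lesssim e^{\Lambda/40-\Lambda/8}+e^{-\Lambda/10}=2n^{-2}.$$
Finally, $W_1(F,\delta_0)=c/3=(\kappa/3)\sqrt{D/(8\ell)}$. So (3.4) gives the assertion with $c_0=\kappa/(6\sqrt8)$. □

For fixed $k\ge3$, the sample size needed for a uniform accuracy $\eta\to0$ is thus $\exp\exp\{\Theta(D/\eta^2)\}$. This holds however narrow the interval of scales is, and also when $\sigma_1>0$. On the other hand, the parametric rate has no exceptional configurations. It holds, for instance, for two components of equal weight, which symmetry of the kernel alone does not identify.

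## 4. Convergence rates of posteriors for the distribution of locations

Under the prior $\pi_n$, let $F$ and $G$ be independent. The distribution $G$ is a Dirichlet process. Its base measure $\gamma$ is concentrated on $(\sigma_1,\sigma_2]$, where it has a density bounded below by a positive multiple of $\sigma^r$, for some $r\ge0$. The choice $\sigma_1=0$ is allowed.

Given an integer $K$, the distribution $F$ has $K$ atoms. They are drawn independently from a density on $[-a,a]$ that is bounded away from zero, and their weights are independent of them and uniform on the simplex. Following the idea of Ohn and Lin (2023), the prior for $K$ depends on the sample size:
$$\pi_n(K=j)=(1-q_n)q_n^{\,j-1},\quad j\ge1,\qquad q_n=e^{-(\ln n)^4}.$$

For constants $H,\nu>0$, let $\mathcal G_0$ be the set of $G\in\mathcal G$ such that $G([0,s])\le Hs^\nu$ for all $s>0$. The prior does not depend on $k,\delta,H$ or $\nu$. Put $\varepsilon_n=(\ln n)^2/\sqrt n$, and let $E_0$ denote expectation under $P_0=P_{F_0,G_0}$. In this section, constants may also depend on $H$, $\nu$ and the prior.

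**Theorem 4.1.** *(i) For every $k\ge2$ there is a constant $C$ such that*
$$\sup_{F_0\in\mathcal F_k,\ G_0\in\mathcal G_0}E_0\,\pi_n\bigl(W_1(F,F_0)>Cr_n(k)\mid X^n\bigr)\to0.$$
*(ii) For every $k\ge1$ and $\delta>0$ there is a constant $C$ such that*
$$\sup_{F_0\in\mathcal F_{k,\delta},\ G_0\in\mathcal G_0}E_0\,\pi_n\bigl(K\ne k\ \text{ or }\ W_1(F,F_0)>C\varepsilon_n\mid X^n\bigr)\to0.$$

*Proof.* Let $\mathcal B_n=\{K>k\}\cup\{\rho(P_{F,G},P_0)>C'\varepsilon_n\}$. It suffices to show that $E_0\pi_n(\mathcal B_n\mid X^n)\to0$ uniformly over $\mathcal F_k\times\mathcal G_0$, for a large constant $C'$. Theorem 3.1 then gives the rates. In (ii), the case $K<k$ is excluded because it forces $W_1(F,F_0)\ge\delta^2/2$.

The first step is to find a set $\mathcal S_n$ of parameters such that
$$\sup_{\mathcal S_n}\|f_{F,G}-f_{F_0,G_0}\|_1\lesssim n^{-2},\qquad\pi_n(\mathcal S_n)\ge q_n^{\,k-1}e^{-C(\ln n)^3}.\tag{4.1}$$
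We match moments as in Ghosal and van der Vaart (2001), but separately on geometric blocks of scales. A related discretization is used by Han *et al.* (2026).

Let $s_n=\max\{\sigma_1,n^{-2/\nu}\}$. Moving the mass of $G_0$ below $s_n$ to $s_n$ changes the density by at most $2Hn^{-2}$ in $L_1$. Partition $[s_n,\sigma_2]$ into $O(\ln n)$ intervals, each contained in some $[3b/4,b]$.

On the complex disc $|\sigma-b|\le b/2$, the map $\sigma\mapsto\phi_\sigma$ is holomorphic with values in $L_1$, and $\|\phi_\sigma\|_1=\{\cos(2\arg\sigma)\}^{-1/2}\le\sqrt2$. Its Taylor polynomial of degree $J=\lceil2\log_2n\rceil$ therefore has error $O(n^{-2})$ on $[3b/4,b]$. By Carathéodory's theorem, the measure on each interval can be replaced by one with at most $J+2$ atoms in the closure of the interval and the same moments of orders $0,\dots,J$. This yields a distribution $G^*$ on $[s_n,\sigma_2]$ with $N\lesssim(\ln n)^2$ atoms, at an $L_1$-cost $O(n^{-2})$.

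Use the stick-breaking representation of $G$. Write $G^*$ in the same form, with fractions $v_1,\dots,v_N$ and $v_N=1$. Represent $F_0$ with $k$ atoms, allowing zero weights. Let $\mathcal S_n$ be defined by the following requirements:

- $K=k$, and the weights of $F$ are within $n^{-2}$ of those of $F_0$;
- the atoms of $F$ and the first $N$ atoms of $G$ are within $s_nn^{-2}$ of those of $F_0$ and $G^*$;
- the first $N$ stick-breaking fractions of $G$ are within $n^{-3}$ of $v_1,\dots,v_N$.

These are $O(N+k)$ independent constraints given $K=k$, each of probability at least $n^{-C}$. On $\mathcal S_n$, the weights of $G$ and $G^*$ are at $\ell_1$-distance at most $2Nn^{-3}$. Also,
$$\|\phi_\sigma(\cdot-\theta)-\phi_{\sigma'}(\cdot-\theta')\|_1\lesssim(|\theta-\theta'|+|\sigma-\sigma'|)/\sigma.$$
This proves (4.1).

The second step is a majority test. Take $m=\lceil8k(\ln n)^4\rceil$ disjoint blocks of observations, each of size $\lfloor n/m\rfloor$, and put $\eta_n=(8/\lfloor n/m\rfloor)^{1/2}\lesssim\varepsilon_n$. By (3.1), the empirical measure of a block is at $\rho$-distance more than $\eta_n$ from the sampling law with probability at most $1/4$.

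Let $\varphi_n=1$ if at least half of the blocks are at distance more than $\eta_n$ from $P_0$, and $\varphi_n=0$ otherwise. Choose $C'$ so that $C'\varepsilon_n\ge2\eta_n$. Hoeffding's inequality gives
$$E_0\varphi_n\le e^{-m/8}\le q_n^{\,k},\qquad P_{F,G}^n(1-\varphi_n)\le q_n^{\,k}\quad\text{if }\rho(P_{F,G},P_0)>C'\varepsilon_n.$$

For the last step, let $Q_n=\int_{\mathcal S_n}P_{F,G}^n\,d\pi_n/\pi_n(\mathcal S_n)$. By (4.1), $Q_n$ is within $O(1/n)$ of $P_0^n$ in total variation. It is also bounded above by the prior predictive law divided by $\pi_n(\mathcal S_n)$. Since $\pi_n(K>k)=q_n^{\,k}$,
$$\begin{aligned}E_0\pi_n(\mathcal B_n\mid X^n)&\le E_0\varphi_n+O(1/n)+\frac1{\pi_n(\mathcal S_n)}\int_{\mathcal B_n}P_{F,G}^n(1-\varphi_n)\,d\pi_n\\&\le q_n^{\,k}+O(1/n)+2q_ne^{C(\ln n)^3}\to0.\qquad\square\end{aligned}$$

The lower bounds in Theorem 3.2 use only scales of at least $\sigma_2/2$. They remain valid over $\mathcal G_0$ as soon as $H\ge(2/\sigma_2)^\nu$. In that case no prior can improve the rates in (i).

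Some questions remain open. The dependence on $k$ of the constant in Theorem 3.2 has not been determined. Theorem 3.1(iii) uses the boundedness of the scales, and we do not know whether it holds at every configuration for heavy-tailed kernels. Finally, when $F$ is itself given a Dirichlet process prior, only the almost-everywhere consistency of Corollary 2.2 has been proved.

## Appendix A. Auxiliary results

The first lemma is a known inequality for translation-invariant spaces; see Borwein and Erdélyi (2006). Its short proof is included.

**Lemma A.1.** *Let $w(t)=\sum_{j=1}^Nc_je^{i\lambda_jt}$, with distinct real $\lambda_j$. For every $s>0$,*
$$|w(0)|^2\le\frac Ns\int_{-s}^s|w(t)|^2\,dt.$$

*Proof.* Let $e_1,\dots,e_N$ be an orthonormal basis, in $L_2[0,s]$, of the span of these exponentials. Some $x\in[0,s]$ satisfies $\sum_j|e_j(x)|^2\le N/s$. By the Cauchy–Schwarz inequality, $|v(x)|^2\le(N/s)\int_0^s|v|^2$ for every $v$ in the span. Take $v=w(\cdot-x)$. □

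**Lemma A.2.** *Let $G\in\mathcal G$ and $Y>0$. There are arbitrarily long intervals of $(0,\infty)$ containing no real part of a zero of $L$ in the strip $|\mathrm{Im}\,t|\le Y$.*

*Proof.* Let $L(x+iy)=0$, with $x\ge3Y$ and $|y|\le Y$. Necessarily $y\neq0$. Put $z=(x^2-y^2)/2$ and $\lambda=x|y|$. The function $\chi(s)=\ln\int e^{-s\sigma^2}dG$ is convex, and $-\chi'(s)=\mu(\sqrt{2s})$ for $s>0$.

Let $E_z$ denote expectation under the law proportional to $e^{-z\sigma^2}dG$, and put $S=\lambda(\sigma^2+\chi'(z))$. The vanishing of $L(x+iy)$ gives $E_z\cos S=0$. Since $\cos s+\cosh s\ge2$ for real $s$, we get $E_z\cosh S\ge2$. For one choice of sign, therefore,
$$\ln2\le\ln E_ze^{\mp S}=\chi(z\pm\lambda)-\chi(z)\mp\lambda\chi'(z)\le\lambda\{\chi'(z+\lambda)-\chi'(z-\lambda)\}.$$
As $2(z-\lambda)\ge(x-2Y)^2$ and $2(z+\lambda)\le(x+Y)^2$, it follows that
$$\mu(x-2Y)-\mu(x+Y)\ge\frac{\ln2}{xY}.$$

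If the assertion failed, there would be zeros with real parts $x_j\ge3Y$ such that $3Y\le x_{j+1}-x_j\le C$. The intervals $(x_j-2Y,x_j+Y)$ are disjoint, so summing over $j$ would give $\sigma_2^2\ge(\ln2/Y)\sum_j1/x_j=\infty$. □

**Lemma A.3.** *Let $g$ be the probability density on $\mathbb R$ proportional to $e^{-\cosh w}$. There are universal constants $\kappa,C>0$ and a probability density $\tilde g(w)\le Ce^{-(\cosh w)/2}$ such that*
$$\int e^{-zw}\tilde g(w)\,dw=\frac{2+\cos(\kappa\sqrt z)}3\int e^{-zw}g(w)\,dw,\qquad z\in\mathbb R.\tag{A.1}$$

*Proof.* Let $0<\kappa\le1/4$. Consider the entire functions
$$M(\zeta)=\int e^{-\zeta v}g(v)\,dv,\qquad R(\zeta)=\frac{2+\cos(\kappa\sqrt\zeta)}3.$$
The product $RM$ will be inverted along the vertical line through the saddle point. Fix $w\in\mathbb R$, and put $z=-\sinh w$ and $r=\cosh w=(1+z^2)^{1/2}$. For $\tau\in\mathbb R$, write $x=|\tau|/\sqrt r$. All constants in this proof are universal.

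First, we show that
$$|M(z+i\tau)|\,e^{zw}\le Cg(w)\,r^{-1/2}e^{-x/2}.\tag{A.2}$$
Let $\alpha=1/(2\sqrt r)$, and move the line of integration in $M$ to $\mathrm{Im}\,v=-\alpha\,\mathrm{sgn}\,\tau$, taking either sign if $\tau=0$. This is allowed because the integrand decays doubly exponentially in $|\mathrm{Im}\,v|\le1/2$. With $\mathrm{Re}\,v=w+s$, we obtain
$$\frac{|M(z+i\tau)|\,e^{zw}}{g(w)}\le e^{-x/2}\int\exp\bigl\{-d(s)\cos\alpha+(1-\cos\alpha)(r+s\sinh w)\bigr\}\,ds,$$
where
$$d(s)=\cosh(w+s)-r-s\sinh w\ge r\,(e^{-|s|}-1+|s|)\ge\frac r3\min\{s^2,|s|\}.$$
Since $1-\cos\alpha\le1/(8r)$, the exponent is at most $-\frac7{24}r\min\{s^2,|s|\}+\frac18(1+|s|)$. The integral is thus at most $Cr^{-1/2}$, which proves (A.2).

Second, we show that
$$|R(z+i\tau)-R(z)|\le3\kappa\,xe^{x/4}R(z).\tag{A.3}$$
Let $\zeta$ lie on the segment from $z$ to $z+i\tau$. The inequalities $|\sin q|\le\min\{1,|q|\}e^{|\mathrm{Im}\,q|}$ and $r\le\sqrt2\max\{1,|z|\}$ give
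$$|R'(\zeta)|\le\frac{\kappa}{3\sqrt r}\,e^{\kappa|\mathrm{Im}\sqrt\zeta|}.$$
If $|z|\ge1$, a continuous branch of the root satisfies $|\sqrt\zeta-\sqrt z|\le|\tau|/(2\sqrt{|z|})\le x$. If $|z|<1$, then $|\sqrt\zeta|\le1+|\tau|/2\le1+x$. In both cases
$$|\mathrm{Im}\sqrt\zeta|\le\sqrt{z_-}+1+x,\qquad z_-=\max\{-z,0\}.$$
Moreover $e^{\kappa\sqrt{z_-}}\le6R(z)$ for every real $z$. Integrating $R'$ along the segment gives the bound $2\kappa xe^{\kappa(1+x)}R(z)$, and hence (A.3).

By (A.2) and (A.3), $RM$ decays exponentially along vertical lines, uniformly over bounded real parts. By Cauchy's theorem, the real-valued function
$$\tilde g(w)=\frac1{2\pi}\int R(y+i\tau)M(y+i\tau)\,e^{(y+i\tau)w}\,d\tau$$
does not depend on the real number $y$. The same formula without $R$ gives $g(w)$. Choosing $y=z=-\sinh w$, we obtain
$$|\tilde g(w)-R(z)g(w)|\le C\kappa\,R(z)g(w)\int_0^\infty xe^{-x/4}\,dx.$$
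For a sufficiently small universal $\kappa$, the right side is at most $R(z)g(w)/2$. Since $1/3\le R(z)\le e^{r/4}$, it follows that $0<\tilde g(w)\le Ce^{-(\cosh w)/2}$.

Fourier inversion on each vertical line now gives (A.1). At $z=0$, it shows that $\int\tilde g=1$. □
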